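\documentclass{article}
\usepackage{times}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{booktabs}
\usepackage[left=1.25in,top=1in,bottom=1in,right=1.25in]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\obs}{\mathcal{O}}
\newcommand{\risk}{\mathcal{R}_L}
\newcommand{\Rbar}{\underline{\mathcal{R}}_L}
\newcommand{\relloss}{\Delta L}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Lower Bound for Learning from Corrupted Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner whose samples have passed through a Markov kernel $T$ would like to know how many clean samples they are worth. Van Rooyen and Williamson showed that a minimax lower bound $f(n)$ obtained by Le Cam's method for clean data becomes $f(\alpha(T)n)$ for corrupted data, where $\alpha(T)$ is the coefficient of ergodicity. Their proof runs the method a second time, using a strong data processing theorem. We give a short proof that needs no such theorem. It rests on one observation: numbers in $[0,1]$ that differ by at most $\alpha$ fit in a subinterval of length $\alpha$. It follows that any \emph{test} on corrupted data can be reproduced exactly from a random subset of the clean data, of expected size $\alpha(T)n$. Jensen's inequality then gives the result. The one argument covers the variational, KL and Hellinger forms of Le Cam's method and combinations of corruptions, and it doubles the original constant.
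\end{abstract}

\section{Introduction}

Training data is often damaged before the learner sees it. Labels are flipped, withheld, or replaced by lists of candidates. Such data tends to be cheap, and to decide whether it is worth buying one needs a rate of exchange between corrupted and clean samples.

Van Rooyen and Williamson \cite{vRW} (see also \cite{vRW18}) model a corruption by a Markov kernel $T$, and bound this rate by Dobrushin's coefficient of ergodicity $\alpha(T)$ \cite{Dobrushin}. Their main theorem \cite[theorems 5 and 6]{vRW} says that if Le Cam's method yields the lower bound $f(n)$ for $n$ clean samples, then the minimax risk from $n_i$ samples corrupted by $T_i$, $i=1,\dots,k$, is at least $f(\sum_i \alpha(T_i)n_i)$. In particular, $C/\sqrt{n}$ becomes $C/\sqrt{\alpha(T)n}$.

The existing argument has three stages. It reduces learning to testing, bounds the quality of a test by a divergence that behaves well under products, and proves that $T$ contracts this divergence. Most of the work is in the last stage. We stop after the first stage and apply $T$ to the test itself.

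This paper provides:
\begin{itemize}
\item An identity expressing a test on corrupted data as an average of tests on subsets of the clean data (lemmas \ref{one} and \ref{many}).
\item A proof of the main theorem of \cite{vRW} from this identity and Jensen's inequality (theorems \ref{random} and \ref{main}).
\item A comparison with the earlier proofs, and examples showing that theorem \ref{random} is tight (section \ref{compare}).
\end{itemize}
The entire proof is in sections \ref{tests} and \ref{proof}. The appendix holds examples and supplementary results, including the strong data processing theorem and the upper bounds of \cite{vRW}. The main proof uses none of these.

\section{The Decision Theoretic Setting}

We use the framework of \cite{vRW}. As there, observation spaces are finite.

\subsection{Markov Kernels and Tests}

Write $\PP(X)$ for the distributions on $X$, and $\ip{\mu}{g}=\sum_x\mu(x)g(x)$. A Markov kernel $T:X\rightsquigarrow Y$ assigns to each $x\in X$ a distribution $T(x)\in\PP(Y)$. It sends a distribution $P$ on $X$ to a distribution $TP$ on $Y$, and it pulls functions on $Y$ back to $X$:
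$$
T^*\varphi(x)=\EE_{y\sim T(x)}\varphi(y),\qquad \ip{TP}{\varphi}=\ip{P}{T^*\varphi}.
$$
A \emph{test} is a function with values in $[0,1]$. The \emph{variational divergence} and the \emph{coefficient of ergodicity} are
\begin{equation}\label{defs}
V(P,Q)=\max_{\text{tests }\varphi}\ip{P-Q}{\varphi},\qquad
\alpha(T)=\max_{x,x'}V(T(x),T(x')).
\end{equation}
The first maximum is attained by the indicator of $\{P>Q\}$, so $V(P,Q)=1-\sum_x\min(P(x),Q(x))$. Hence $\alpha(T)$ is the coefficient $1-\lambda(T)$ of \cite{vRW}.

\subsection{Regret, Risk and Corruption}

A learning problem consists of an experiment $e:\Theta\rightsquigarrow\obs$ and a loss $L:\Theta\times A\to\RR$, with finite regret $\relloss(\theta,a)=L(\theta,a)-\inf_{a'}L(\theta,a')$. The risk of an algorithm $\alg:\obs\rightsquigarrow A$ and the minimax risk are
$$
\risk(e,\theta,\alg)=\EE_{z\sim e(\theta)}\EE_{a\sim\alg(z)}\relloss(\theta,a),\qquad
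\Rbar(e)=\inf_{\alg}\sup_\theta\risk(e,\theta,\alg).
$$
The experiment with $n$ clean samples is $e_n(\theta)=e(\theta)^n$, and $e_0$ observes nothing.

We give each sample its own corruption $T_j:\obs\rightsquigarrow\tilde\obs_j$, $j=1,\dots,n$, with repetitions allowed. Put
$$
\mathbf{T}=T_1\otimes\dots\otimes T_n,\qquad \alpha_j=\alpha(T_j),\qquad K=\sum_{j=1}^n\alpha_j.
$$
The corrupted experiment is $\mathbf{T}e_n$. For a single corruption $T$ we have $K=\alpha(T)n$. We do not require the $T_j$ to be reconstructible (left invertible).

\section{Lower Bounds from Tests}

\subsection{What Le Cam's Method Yields}\label{method}

Le Cam's method \cite{LeCam} picks two hypotheses $\theta_1,\theta_2$ that call for different actions but are hard to tell apart. Given such a pair, write $P=e(\theta_1)$, $Q=e(\theta_2)$ and
$$
\rho=\inf_a\,[\relloss(\theta_1,a)+\relloss(\theta_2,a)],\qquad v(m)=V(P^m,Q^m),\quad m=0,1,2,\dots
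$$
The method bounds $\Rbar(e_m)$ below by $\frac{\rho}{2}(1-v(m))$, and then replaces $v$ by an explicit upper bound $h$. Since $K$ need not be an integer, the resulting formula must be read at real sample sizes, as it is in \cite[section 4.1.1]{vRW}. The following makes the hypothesis of the main theorem precise.

\begin{definition}\label{yields}
Let $D\subseteq[0,\infty)$ and $f:D\to[0,\infty)$. \emph{Le Cam's method yields $f$} if for each $t\in D$ there are $\theta_1,\theta_2\in\Theta$ and a concave $h:[0,\infty)\to\RR$ such that $v(m)\le h(m)$ for all integers $m\ge0$, and
$$
f(t)\le\frac{\rho}{2}\,(1-h(t)).
$$
\end{definition}

This concerns clean data only. The usual forms of the method differ in their choice of $h$.

\begin{center}
\begin{tabular}{l||l}
Divergence & $h(s)$\\ \hline
Variational & $s\,V(P,Q)$\\
KL & $\sqrt{s\,D_{KL}(P,Q)/2}$\\
Hellinger & $\sqrt{s\,H^2(P,Q)}$, where $H^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$
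\end{tabular}
\end{center}

For the first row, the $m$-fold product of the measure $\min(P,Q)$ lies below both $P^m$ and $Q^m$, so
\begin{equation}\label{linear}
v(m)\le1-(1-V(P,Q))^m\le m\,V(P,Q).
\end{equation}
The other rows express the standard facts that $V\le\sqrt{D_{KL}/2}$, that $V\le H$, and that $D_{KL}$ and $H^2$ are subadditive over products \cite[section 2.4]{Tsybakov}.

The recipe in \cite{vRW} chooses for each $t$ a pair with $tV(P,Q)\le\frac12$, and sets $f(t)=\rho/8$. By the first row this $f$ satisfies definition \ref{yields}, and so does $2f$. The same holds for every nonnegative bound of the form $\frac{\rho}{4}(1-tV(P,Q))$, which is the general form in \cite[lemma 3]{vRW}.

\subsection{Pulling Back a Test}\label{tests}

\begin{lemma}\label{one}
For all Markov kernels $T:X\rightsquigarrow Y$ and tests $\varphi$ on $Y$, there are a test $\psi$ on $X$ and a constant $c\in[0,1]$ with
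$$
T^*\varphi=\alpha(T)\,\psi+(1-\alpha(T))\,c.
$$
\end{lemma}

\begin{proof}
Let $\alpha=\alpha(T)$. The values of $T^*\varphi$ lie in $[0,1]$, and by \eqref{defs} any two differ by at most $\alpha$. So they lie in an interval $[u,u+\alpha]\subseteq[0,1]$. Then $0\le T^*\varphi-u\le\alpha$ and $0\le u\le1-\alpha$. Write $T^*\varphi-u=\alpha\psi$ and $u=(1-\alpha)c$.
\end{proof}

Thus the test can be reproduced by someone who looks at the clean sample with probability $\alpha(T)$, and otherwise tosses a coin of bias $c$. We now do this for every sample. Let $I\subseteq\{1,\dots,n\}$ contain each $j$ independently with probability $\alpha_j$, so that $\EE|I|=K$. Write $z_J=(z_j)_{j\in J}$.

\begin{lemma}\label{many}
For all tests $\varphi$ on $\tilde\obs_1\times\dots\times\tilde\obs_n$ there are tests $\psi_J$ on $\obs^J$, $J\subseteq\{1,\dots,n\}$, with
$$
\mathbf{T}^*\varphi(z)=\EE_I\,\psi_I(z_I)\qquad\text{for all }z\in\obs^n.
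$$
\end{lemma}

\begin{proof}
Compute $\mathbf{T}^*\varphi$ one coordinate at a time. For each fixed $y_2,\dots,y_n$, lemma \ref{one} gives
$$
\EE_{y_1\sim T_1(z_1)}\varphi(y_1,\dots,y_n)=\alpha_1\,\psi(z_1,y_2,\dots,y_n)+(1-\alpha_1)\,c(y_2,\dots,y_n).
$$
Both $\psi$ and $c$ are tests. Split each in the same way in the variable $y_2$, and continue. After $n$ steps there is one test for each set $J$ of steps at which the first term was taken. It depends only on $z_J$, and its weight is $\prod_{j\in J}\alpha_j\prod_{j\notin J}(1-\alpha_j)=\Pr(I=J)$.
\end{proof}

\subsection{The Lower Bound for Combinations of Corruptions}\label{proof}

Lemma \ref{many} turns Le Cam's reduction to testing into a bound with a random number of clean samples.

\begin{theorem}\label{random}
For all experiments $e$, losses $L$, corruptions $T_1,\dots,T_n$ and pairs $\theta_1,\theta_2\in\Theta$,
$$
\Rbar(\mathbf{T}e_n)\ge\frac{\rho}{2}\,\bigl(1-\EE\,v(|I|)\bigr).
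$$
\end{theorem}

\begin{proof}
Regrets are nonnegative, so we may assume $\rho>0$. Put $\tau(a)=\min(1,\relloss(\theta_2,a)/\rho)$. Then $\relloss(\theta_2,a)\ge\rho\,\tau(a)$, and $\relloss(\theta_1,a)\ge\rho\,(1-\tau(a))$ by the definition of $\rho$. Given an algorithm $\alg$, apply lemma \ref{many} to the test $\varphi(y)=\EE_{a\sim\alg(y)}\tau(a)$:
\begin{align*}
\risk(\mathbf{T}e_n,\theta_1,\alg)+\risk(\mathbf{T}e_n,\theta_2,\alg)
&\ge\rho\,\bigl(1-\ip{P^n-Q^n}{\mathbf{T}^*\varphi}\bigr)\\
&=\rho\,\bigl(1-\EE_I\ip{P^{|I|}-Q^{|I|}}{\psi_I}\bigr)\\
&\ge\rho\,\bigl(1-\EE\,v(|I|)\bigr).
\end{align*}
The last line is the definition of $V$. One of the two risks is at least half their sum.
\end{proof}

\begin{theorem}[Van Rooyen and Williamson]\label{main}
For all experiments $e$, losses $L$ and corruptions $T_1,\dots,T_n$, if Le Cam's method yields $f$ and $K=\sum_j\alpha(T_j)$ is in its domain, then
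$$
\Rbar(\mathbf{T}e_n)\ge f(K).
$$
\end{theorem}

\begin{proof}
Take $\theta_1,\theta_2$ and $h$ from definition \ref{yields} at $t=K$. By Jensen's inequality, $\EE\,v(|I|)\le\EE\,h(|I|)\le h(K)$. Now apply theorem \ref{random}.
\end{proof}

Taking all $T_j$ equal gives theorem 5 of \cite{vRW}. Taking $n_i$ copies of the $i$th corruption gives their theorem 6.

\section{Comparing the Proofs}\label{compare}

\subsection{What Has Been Removed}

The proof in \cite{vRW} goes through the strong data processing theorem, which says that $T$ contracts every $f$-divergence by the factor $\alpha(T)$. They derive it from a decomposition of $T$, depending on $P$ and $Q$, whose existence they quote from Boyen and Koller \cite{BK}. The shortest alternative we know derives it from a contraction inequality for signed measures \cite[lemma 3.2]{CIR} and an integral representation of $f$-divergences. See \cite[theorem 3.1]{Raginsky}, and also \cite{DLM}. In either case one then repeats Le Cam's method on the corrupted data. The same pattern appears in work on privacy, for example \cite[lemma 3]{AAC}.

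\begin{center}
\small
\begin{tabular}{p{0.13\linewidth}||p{0.26\linewidth}|p{0.26\linewidth}|p{0.19\linewidth}}
 & Following \cite{vRW,BK} & Following \cite{CIR,Raginsky} & Here\\ \bottomrule[1pt]
One sample & Kernel decomposition, joint convexity, data processing & Signed measure inequality, integral representation & Lemma \ref{one}\\ \hline
$n$ samples & Product rule for the chosen divergence & Product rule for the chosen divergence & Lemma \ref{one} again\\ \hline
Risk bound & Pinsker type inequality, reduction to testing & Pinsker type inequality, reduction to testing & Jensen, reduction to testing
\end{tabular}
\end{center}

Product rules and Pinsker's inequality may still be needed to find a bound for the clean problem. They play no part in our transfer of that bound to corrupted data, which does not depend on how $h$ was found.

For the linear choice $h(s)=sV(P,Q)$ alone, the earlier argument needs only Dobrushin's inequality $V(TP,TQ)\le\alpha(T)V(P,Q)$ and subadditivity of $V$. It is then about as long as ours. However, that special case does not reach the $C/\sqrt n$ bounds to which the theorem is applied in \cite[section 5.1]{vRW}, for the following reason (proved in section \ref{capproof}).

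\begin{lemma}\label{cap}
If $L(\theta,a)=\EE_{z\sim e(\theta)}\ell(z,a)$ with $\ell$ bounded, then for all $\theta_1,\theta_2$ and $t>0$,
$$
\frac{\rho}{2}\,(1-tV(P,Q))\le\frac{\lVert\ell\rVert_\infty}{2t}.
$$
\end{lemma}

For these problems a bound of order $1/\sqrt n$ requires a nonlinear $h$. This is where the earlier proofs need strong data processing for a second divergence, while ours is unchanged.

\subsection{Origins of the Ideas}

That $T^*$ shrinks the oscillation of a function by $\alpha(T)$ is classical \cite{Dobrushin,GQ}. Lemma \ref{one} also records where in $[0,1]$ the values sit. It is the dual form of the inequality
$$
\lVert T\mu\rVert_1\le\alpha(T)\lVert\mu\rVert_1+(1-\alpha(T))\Bigl|\sum_x\mu(x)\Bigr|
$$
of Cohen et al.\ \cite[lemma 3.2]{CIR}, which is the closest earlier statement we know.

Comparing noise with erasure is also an established idea. For mutual information, comparison with a random subset of coordinates is due to Samorodnitsky \cite{Sam}, and in general form to Polyanskiy and Wu \cite[section 6]{PW}. The latter also prove a one step inequality of this kind for $V$, using simultaneously maximal couplings \cite[proof of theorem 8]{PW}. The tests in lemma \ref{many} do not depend on any distribution, so for all $\mu,\nu\in\PP(\obs^n)$, with marginals $\mu_J,\nu_J$, it gives
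$$
V(\mathbf{T}\mu,\mathbf{T}\nu)\le\EE_I\,V(\mu_I,\nu_I).
$$
This can also be reached by iterating the inequalities just cited, and we do not claim it as new. Our contribution is the route: for tests the comparison is an elementary identity, and it makes strong data processing unnecessary for theorem \ref{main}.

\subsection{Tightness}

Theorem \ref{random} holds with equality in a problem with missing labels, for all $n$ and all $\alpha_1,\dots,\alpha_n$ (section \ref{missing}). The restriction to tests is also needed. To reproduce the whole \emph{output} of $T$ from erased data, one must keep a sample with probability at least $1-\sum_y\min_xT(x)(y)$, the complement of Doeblin's coefficient \cite{MS}. This can exceed $\alpha(T)$, and the stronger claim $\Rbar(\mathbf{T}e_n)\ge\EE\,\Rbar(e_{|I|})$ is false (section \ref{three}).

\section{What if the Clean Bound is Not Concave?}

One might use Le Cam's method with the exact value of $v$, or with a bound on $v$ that is not concave. In \cite[lemma 1]{vRW} the exact bound for $k$ clean samples is $\frac{\rho}{4}(1-v(k))$. This also transfers with its constant intact, once $K$ is rounded up so that $v$ is defined.

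\begin{theorem}\label{exact}
For all experiments $e$, losses $L$, corruptions $T_1,\dots,T_n$ and pairs $\theta_1,\theta_2\in\Theta$,
$$
\Rbar(\mathbf{T}e_n)\ge\frac{\rho}{4}\,\bigl(1-v(\lceil K\rceil)\bigr).
$$
\end{theorem}

\begin{proof}
We use the median in place of the mean. Jogdeo and Samuels \cite[section 3]{JS} show that if a sum $N$ of independent Bernoulli variables has integer mean $k$, then $\Pr(N\le k)\ge\frac12$. Let $k=\lceil K\rceil\le n$. Raising the probabilities $\alpha_j$ until they sum to $k$ can only decrease $\Pr(|I|\le k)$, so this probability is at least $\frac12$. A test may ignore samples, so $1-v$ is nonincreasing, and it is nonnegative. Hence $1-\EE\,v(|I|)\ge\frac12(1-v(k))$, and theorem \ref{random} completes the proof.
\end{proof}

\section{Conclusion}

For the purpose of testing, a sample corrupted by $T$ is worth no more than a clean sample that arrives with probability $\alpha(T)$. Le Cam's method sees an algorithm only through a test, so its bounds for corrupted data are averages of its bounds for clean data. This gives the theorem of van Rooyen and Williamson, and it identifies their quantity $\sum_i\alpha(T_i)n_i$ as the expected number of samples that arrive.

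\section{Appendix}

\subsection{Examples}

\subsubsection{Predicting a Binary Label}

Let $\obs=A=\{-1,1\}$, $\Theta=\PP(\obs)$, $e(\theta)=\theta$, and let $L$ be expected $01$ loss. For $t\ge\frac18$ put $\epsilon=1/\sqrt{8t}$, $P(1)=\frac{1+\epsilon}{2}$ and $Q(1)=\frac{1-\epsilon}{2}$. Then $\rho=\epsilon$ and $H^2(P,Q)=2-2\sqrt{1-\epsilon^2}\le2\epsilon^2$. We may therefore take $h(s)=\epsilon\sqrt{2s}$, for which $h(t)=\frac12$. Le Cam's method yields $f(t)=\epsilon/4$, and for any corruptions with $K\ge\frac18$ theorem \ref{main} gives
$$
\Rbar(\mathbf{T}e_n)\ge\frac{1}{\sqrt{128K}}.
$$

\subsubsection{Missing Labels}\label{missing}

Let $\Theta=\obs=A=\{-1,1\}$ with $01$ loss, so $\rho=1$. Let $e(\theta)$ give $\theta$ probability $p\ge\frac12$. Let $T_j$ reveal its input with probability $\sigma_j$ and otherwise output a blank, so $\alpha_j=\sigma_j$. On $m$ revealed labels, majority vote with ties broken by a fair coin is a test attaining $v(m)$. By symmetry it errs with probability $\frac12(1-v(m))$ under either hypothesis. The number of revealed labels is distributed as $|I|$, so theorem \ref{random} is an equality.

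\subsubsection{Three Class Label Noise}\label{three}

Let $\Theta=\obs=A=\{1,2,3\}$, $e(\theta)=\delta_\theta$ and $n=1$. Let $T$ replace a label by one of the other two, chosen uniformly, so $\alpha(T)=\frac12$. Let $L(\theta,a)$ be $1$ if $a=\theta$ and $0$ otherwise. Reporting the corrupted label has risk $0$. With no data the minimax risk is $\frac13$. Thus $\Rbar(Te)=0$, whereas $\EE\,\Rbar(e_{|I|})=\frac16$.

\subsection{Proof of Lemma \ref{cap}}\label{capproof}

\begin{proof}
Write $V=V(P,Q)$. For every $a$ we have $|L(\theta_1,a)-L(\theta_2,a)|\le2\lVert\ell\rVert_\infty V$, and the infima over $a$ differ by at most the same amount. Hence $\relloss(\theta_2,a)\le\relloss(\theta_1,a)+4\lVert\ell\rVert_\infty V$. Letting $\relloss(\theta_1,a)\to0$ gives $\rho\le4\lVert\ell\rVert_\infty V$. The claim is trivial if $tV>1$, and otherwise follows from $V(1-tV)\le\frac1{4t}$.
\end{proof}

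\subsection{Recovering Strong Data Processing}

Lower bounds that use many hypotheses, such as Fano's, are often stated in terms of pairwise divergences. For these one still wants theorem 4 of \cite{vRW}, which goes back to \cite{CIR}. It follows from lemma \ref{one} by the known reduction to hinge functions (compare \cite[theorem 3.1]{Raginsky}).

For convex $g:(0,\infty)\to\RR$ with $g(1)=0$, let $D_g(P,Q)=\sum_xP(x)\,g(Q(x)/P(x))$. We use the usual conventions $g(0)=g(0+)$, $0\,g(0/0)=0$, and $0\,g(q/0)=q\lim_{r\to\infty}g(r)/r$ for $q>0$.

\begin{theorem}
For all such $g$, Markov kernels $T:X\rightsquigarrow Y$ and $P,Q\in\PP(X)$,
$$
D_g(TP,TQ)\le\alpha(T)\,D_g(P,Q).
$$
\end{theorem}

\begin{proof}
Let $\alpha=\alpha(T)$. First take $g(r)=(r-s)_+-(1-s)_+$ with $s>0$. Then $D_g(P,Q)=\max_\varphi\ip{Q-sP}{\varphi}-(1-s)_+$, where the maximum is over tests. For any test $\varphi$ on $Y$, lemma \ref{one} gives
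$$
\ip{TQ-sTP}{\varphi}=\alpha\ip{Q-sP}{\psi}+(1-\alpha)(1-s)c\le\alpha D_g(P,Q)+(1-s)_+,
$$
which proves the claim for this $g$. A convex $g$ with finitely many linear pieces and $g(1)=0$ is a nonnegative combination of these functions plus a multiple of $r-1$, and $r-1$ contributes nothing to either side.

For general $g$, take a dense sequence in $(0,\infty)$ starting at $1$, and let $g_k$ be the maximum of supporting lines of $g$ at its first $k$ points. The values of $g_k$ on $[0,\infty)$ and its slope at infinity increase to those of $g$. The sums are finite, so the inequality passes to the limit.
\end{proof}

\subsection{The Upper Bounds}

For completeness we prove the companion upper bounds \cite[theorems 1--3]{vRW}. We claim nothing new here. The argument is theirs, combining unbiased estimators \cite{Natarajan} with the PAC Bayes change of measure \cite{Zhang}, which we write out.

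Suppose $T_j$ has a linear left inverse $R_j$. For a bounded loss $\ell:\obs\times A\to\RR$, put $\tilde\ell_j(\cdot,a)=R_j^*\ell(\cdot,a)$, where $R_j^*$ is the transpose. Write $\ell(P,a)=\EE_{z\sim P}\ell(z,a)$.

\begin{theorem}
For all $P\in\PP(\obs)$, algorithms $\alg$ and priors $\pi\in\PP(A)$, if $y\sim\mathbf{T}P^n$ and $a\sim\alg(y)$ then
$$
\EE\,\ell(P,a)\le\EE\,\frac1n\sum_{j=1}^n\tilde\ell_j(y_j,a)+\frac{\sqrt{2Bd}}{n},
$$
where $B=\sum_j\lVert\tilde\ell_j\rVert_\infty^2$ and $d=\EE\,D_{KL}(\alg(y),\pi)$ is assumed finite.
\end{theorem}

\begin{proof}
Since $R_jT_jP=P$, for each fixed $a$ the variable $\tilde\ell_j(y_j,a)$ has mean $\ell(P,a)$. Let $G(y,a)=\sum_j(\ell(P,a)-\tilde\ell_j(y_j,a))$. Hoeffding's lemma \cite{Hoeffding} states that a mean zero variable $W$ with values in an interval of length $2b$ satisfies $\EE e^{\beta W}\le e^{\beta^2b^2/2}$. By independence, $\EE_ye^{\beta G(y,a)}\le e^{\beta^2B/2}$ for each fixed $a$. Let $r_y$ be the density of $\alg(y)$ with respect to $\pi$. For $\beta>0$, Jensen's inequality gives
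$$
\beta\,\EE G(y,a)-d=\EE\log\frac{e^{\beta G(y,a)}}{r_y(a)}\le\log\EE_{a'\sim\pi}\EE_y\,e^{\beta G(y,a')}\le\frac{\beta^2B}{2}.
$$
Hence $\EE G(y,a)\le\inf_{\beta>0}(d/\beta+\beta B/2)=\sqrt{2Bd}$. Divide by $n$.
\end{proof}

\end{document}
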